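\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\eps}{\epsilon}
\newcommand{\nm}[1]{\llbracket #1\rrbracket}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf The Lin--Shi Global Maximum Principle for Partially Observed Risk-Sensitive Control of FBSDEs with Poisson Jumps:\\ A Proof without Variational Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
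\maketitle

\noindent{\bf Abstract:}\quad We give a short proof of the global maximum principle of Lin and Shi for partially observed risk-sensitive progressive control of coupled forward-backward systems with jumps. We work under their standing conditions: scalar states, finite jump intensity, a short horizon, a bounded cost process, a fixed observation filtration, and admissible spike variations that leave the jump coefficient unchanged. The control domain need not be convex. The proof uses no variational equation. A linear estimate expresses the increments of the backward components through the increment of the forward component, with error $o(\sqrt\eps)$. One duality identity then gives the expansion of the cost to order $\eps$. The martingale integrand of the decoupling equation need not be bounded. Two examples show that the conditions on the cost and on the jumps cannot simply be deleted.

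\section{Introduction}

When the control domain is not convex, necessary conditions for optimality are obtained by changing the control on an interval of length $\eps$. If the diffusion is controlled, the state moves by order $\sqrt\eps$, so quadratic terms contribute to the cost. Peng \cite{Peng90} treated these terms with two variational equations and two adjoint equations. Hu \cite{Hu17} extended the method to costs given by a {\it backward stochastic differential equation} (BSDE). Hu, Ji and Xue \cite{HJX18} extended it to a fully coupled {\it forward-backward stochastic differential equation} (FBSDE).

Controlled jumps were studied by Tang and Li \cite{TL94}. Song, Tang and Wu \cite{STW20} introduced a spike variation for progressive controls that avoids the jump times. Zheng and Shi \cite{ZS23} applied it under partial observation, and Wang, Si and Shi \cite{WSS24} applied it to a fully coupled {\it FBSDE with Poisson jumps} (FBSDEP).

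Risk-sensitive costs lead to quadratic BSDEs (El Karoui and Hamad\`ene \cite{EH03}). Global maximum principles with quadratic generators are due to Hu, Ji and Xu \cite{HJX22}, Buckdahn et al.\ \cite{BLLW24}, and Hu, Li and Wen \cite{HLW26}. The last paper allows unbounded terminal values for decoupled Brownian systems with convex generators. Lin and Shi \cite[Theorem 3.1]{LS25} combined coupling, jumps, partial observation and a quadratic-exponential generator. Their proof is the only one we know. It constructs first- and second-order variations of every component of the state, and estimates the remainders to order $o(\eps)$ in four appendices.

We prove their theorem directly. The simplifications are as follows.

(1) We work only with the exact increments of the state. Apart from the usual stability bound, we need one estimate, Lemma \ref{key}, and its order is only $o(\sqrt\eps)$.

(2) We expand the cost by applying the product rule to one process and Taylor's formula to the Hamiltonian. One remainder term causes the sharper estimates on the sets $\Gamma_M$ in \cite{LS25}. Here it is handled by the Cauchy--Schwarz inequality at a Lebesgue point.

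(3) We do not assume that the integrand $n$ of the decoupling equation is bounded, as is done in \cite[Lemma 3.4]{LS25}. The derivatives of the generator may also grow linearly in its martingale argument. This admits observation drifts that depend on $(x,y)$.

We keep the standing conditions of \cite{LS25} listed in the abstract. Remark \ref{compare} says where they occur in that paper, and Remark \ref{misprints} records the misprints we correct.

The adjoint equations and the optimality condition are those of \cite{LS25}. The decoupling relation and the shifted base point in Taylor's formula come from \cite{Hu17,HJX18}, where they are applied to variational processes. Exact increment formulas go back to Rozonoer \cite{Roz59}; for stochastic versions see Mou and Yong \cite{MY07} and Ji and Xu \cite{JX22}. Closest to our computation, Nie, Shi and Wu \cite{NSW17} pair both adjoint processes with the exact increment caused by a change of initial state. Recently Ma, Meng and Tang \cite{MMT26} avoided expanding the state for forward jump diffusions. They use a random field, which requires higher smoothness and an invertible flow.

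Section 2 states the problem and two standard estimates. Section 3 proves the maximum principle, Section 4 gives the examples, and Section 5 concludes. The appendices prove the standard estimates and the solvability of the adjoint equations.

\section{Problem formulation and preliminaries}

On $(\Omega,\mathcal F,\mathbb P)$ let $W=(W^1,W^2)$ be a Brownian motion. Let $N_1,N_2$ be Poisson random measures with finite intensities $\nu_1,\nu_2$ on Polish spaces $E_1,E_2$, independent of each other and of $W$. We merge them into one measure $N$ on $E=E_1\sqcup E_2$, with intensity $\nu$, points $(T_j,e_j)$ and compensated measure $\tilde N$. Let $\mathbb F$ be the augmented natural filtration on $[0,T]$.

Elements of $\HH=\R^2\times L^2(\nu)$ are written $a=(a^\circ,\tilde a)$, with $a^\circ=(a^1,a^2)$. Put
\[
a\,dM=a^\circ\cdot dW+\int_E\tilde a(e)\tilde N(de,dt),\qquad a\diamond a'=(0,\tilde a\tilde a').
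\]
Every local martingale is a constant plus an integral against $M$. If $dX=F\,dt+a\,dM$ and $dX'=F'dt+a'dM$, the product rule reads
\begin{equation}\label{product}
d(XX')=\big(XF'+X'F+\ip{a}{a'}\big)dt+\big(Xa'+X'a+a\diamond a'\big)dM .
\end{equation}
Here and below, c\`adl\`ag processes in an integrand stand for their left limits.

\subsection{Equivalent stochastic recursive optimal control problem}

Write $\Theta=(x,y,z)\in\R^2\times\HH$ and $\Xi=(\Theta,\kappa)\in\R^2\times\HH^2$. Theorem 3.1 of \cite{LS25} concerns the system
\begin{equation}\label{state}
\left\{\begin{aligned}
dx&=b(t,\Theta,u)dt+\Sigma(t,x,y,u)\,dM,& &x_0\in\R\text{ given},\\
-dy&=g(t,\Theta,u)dt-z\,dM,& &y_T=\phi(x_T),\\
-d\zeta&=l(t,\Xi,u)dt-\kappa\,dM,& &\zeta_T=\varphi(x_T,y_0),
\end{aligned}\right.
\end{equation}
where $\Sigma=(\sigma_1,\sigma_2,f)$ and $f=f(t,x,y,u,e)$. The cost to be minimized is $J(u)=\zeta_0$.

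As in \cite{LS25}, the observation filtration $\mathbb F^Y\subset\mathbb F$ is treated as fixed; we take it to satisfy the usual conditions. A control is {\it admissible} if it is $\mathbb F^Y$-progressive, takes values in $U\subset\R$, and satisfies
\[
\sup_t\E|u_t|^k<\infty\ \text{ for all }k,\qquad \E\int_0^T|u_t|^2N(E,dt)<\infty .
\]

In the risk-sensitive model the observation has drift $b_2$, diffusion coefficient $\sigma_3$ and jump intensity $\lambda(t,x,e)\nu_2(de)$. The physical probability $\bar{\mathbb P}$ has density $\mathcal E(\int\mu\,dM)_T$, where $\mu=(0,\sigma_3^{-1}b_2,(\lambda-1)1_{E_2})$. By It\^o's formula, the criterion
\[
J'(u)=\bar\E\exp\Big\{\theta\int_0^T\tilde l(t,\Theta,u)dt+\theta\varphi(x_T,y_0)\Big\},\qquad\theta>0,
\]
equals $e^{\theta J(u)}$ when $\tilde l$ and $\zeta$ are bounded and
\begin{equation}\label{risk}
l=\tilde l+\frac\theta2|\kappa^\circ|^2+\mu^\circ\cdot\kappa^\circ
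+\frac1\theta\int_E\big[(1+\tilde\mu)(e^{\theta\tilde\kappa}-1)-\theta\tilde\kappa\big]d\nu .
\end{equation}
Like \cite{LS25}, we treat a general $l$.

The integral of a progressive field against $\tilde N$ is the compensated sum of its values at the points of $N$ \cite{STW20}. In our filtration it is an ordinary integral. To see this, let $\Phi$ be a bounded progressive field. Let $V^j$ be the martingale with terminal value $\Phi(T_j,e_j)1_{\{T_j\le T\}}$, and write $dV^j=Z^jdM$. The field equal to $V^j_{t-}+\tilde Z^j_t(e)$ for $t$ after the $(j-1)$th jump and up to $T_j$ is predictable, and it agrees with $\Phi$ at every point of $N$. By Borel isomorphism this extends to fields with values in a Polish space, such as $f(t,\cdot,\cdot,u_t,e)\in C^2(\R^2)$.

We always use this predictable version of $f$. The projections $\mathbf E_i[\,\cdot\,|\mathcal P\otimes\mathcal B(E_i)]$ in the adjoint equations of \cite{LS25} then act as the identity. Processes built from the other coefficients are taken in predictable versions that agree with them $dt\otimes d\mathbb P$-a.e.

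The symbol $D$ denotes differentiation in the state variables. The components of a direction $h\in\R^2\times\HH^2$ are $h_x,h_y,h_z,h_\kappa$. Constants $C$ may change from line to line.

\begin{assumption}\label{A1}
The coefficients are progressive in $(t,\omega)$, jointly with Borel measurability in the other variables. Each $\psi\in\{b,g,\sigma_1,\sigma_2,f(\cdot,e),\phi\}$ is $C^2$ in the state variables, with
\[
|D\psi|\le L,\qquad |D^2\psi|\le C,\qquad|\psi(t,0,u)|\le C(1+|u|).
\]
The function $\varphi$ is $C^2$ with bounded second derivatives.
\end{assumption}

\begin{assumption}\label{A2}
On each set $\{\Xi:\|\tilde\kappa\|_{L^\infty(\nu)}\le R\}$, the function $l$ is twice differentiable along segments. Its derivatives are given by a linear form $Dl$ and a symmetric bilinear form $D^2l$, and $D^2l[h,h]$ is continuous in $\Xi$ for each $h$. With $C$ depending on $R$,
\begin{gather*}
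|Dl|\le C(1+|\kappa|),\qquad |l_{\tilde\kappa}(e)|\le C,\qquad
|D^2l[h,h]|\le C\big(|h|^2+|\kappa|^2(h_x^2+h_y^2)\big),\\
|l(t,\Xi,u)-l(t,\Xi,u')|\le C(1+|\Xi|+|u|+|u'|).
\end{gather*}
\end{assumption}

Let $\|a\|_{BMO}^2=\sup_t\big\|\E_t\int_t^T|a|^2dt'\big\|_{L^\infty}$, where $\E_t=\E[\,\cdot\,|\mathcal F_t]$. From now on $\bar u$ is an optimal control.

\begin{assumption}\label{A3}
{\rm(i)} For each admissible control, the last equation of \eqref{state} has a solution with $|\zeta|\le C$ and $\|\kappa\|_{BMO}\le C$, where $C$ does not depend on the control.

{\rm(ii)} The variable $\int_0^T\!\int_E|f(t,0,0,\bar u_t,e)|^2N(de,dt)$ has all moments.
\end{assumption}

Since $\tilde\kappa$ gives the jumps of $\zeta$, it is uniformly bounded. Thus one value of $R$ suffices in Assumption \ref{A2}.

\begin{assumption}\label{A4}
Controlled jumps are observed. That is, there is an $\mathbb F^Y$-progressive random set of times $\mathcal J$, a.s.\ countable, such that a.s.\ $f(T_j,\cdot,\cdot,u,e_j)$ does not depend on $u$ whenever $T_j\notin\mathcal J$.
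\end{assumption}

\begin{remark}\label{compare}
We compare these hypotheses with \cite{LS25}, using the numbering of its April 2025 version.

(a) Assumption \ref{A1} consists of the smoothness and Lipschitz conditions in Assumptions 1, 2 and 4 there. We impose them on the coefficients of \eqref{state}, which is how they are used there. Assumption \ref{A2} is weaker than Assumption 6 there. Dependence on $\tilde z,\tilde\kappa$ through their $\nu_i$-integrals is a special case of ours.

(b) Section 3 of \cite{LS25} obtains the state from its Propositions 2.1 and 2.2. The first requires a short horizon and Assumption \ref{A3}(ii). The second is the existence theorem of Fujii and Takahashi \cite{FT18} for quadratic-exponential BSDEs with bounded data. Assumption \ref{A3}(i) is its conclusion, with the uniformity in the control that the estimates in \cite{LS25} also use.

(c) Section 3.1 of \cite{LS25} takes the spike that avoids all jump times to be admissible, and for that purpose excludes unobserved jumps on the spike interval. Assumption \ref{A4} states the part of this requirement that is needed.

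(d) For \eqref{risk}, suppose that $\tilde l,\varphi,\sigma_3^{-1}b_2,\lambda$ are bounded, with two bounded continuous derivatives. Suppose also that $\inf\lambda>0$ and that $b_2$ does not depend on $z$. Then Assumption \ref{A2} follows by differentiation. For Assumption \ref{A3}(i), define $\exp\theta(\zeta_t+\int_0^t\tilde l)$ as the $\bar{\mathbb P}$-conditional expectation of its terminal value. This process is bounded above and away from zero and solves a linear BSDE with bounded coefficients, so its integrand is in BMO. By contrast, Assumption 6 of \cite{LS25} requires $l_x,l_y,l_z$ to be bounded, which forces $b_2$ to be independent of the state.
\end{remark}

\subsection{Estimates for linear BSDEs and coupled FBSDEPs}

The following norms are taken path by path, so they are random variables. We write $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ for the $L^1$, $L^2$ and supremum norms on $[0,T]$, and set
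\begin{gather*}
\nm{h}=\|h_x\|_\infty+\|h_y\|_\infty+\|h_z\|_2+\|h_\kappa\|_2,\\
\|a\|_\sharp=\|a^\circ\|_2+\operatorname*{ess\,sup}_{t,e}|\tilde a|,\qquad
\|a\|_*=\|a^\circ\|_2+\int_0^T\!\!\int_E|\tilde a|\,d\nu\,dt .
\end{gather*}
For a triple, the last term of $\nm h$ is omitted. Note that $\|a\|_2\le C\|a\|_\sharp$ and $\|\ip{a}{a'}\|_1\le\|a\|_*\|a'\|_\sharp$.

We write $\xi^\eps=O(\eps^\iota)$ if $\eps^{-\iota}\xi^\eps$ is bounded in $L^k(\mathbb P)$ for {\it every} $k<\infty$. We write $\xi^\eps=o(\eps^\iota)$ if it tends to zero in every such $L^k$. By H\"older's inequality, these orders multiply in the usual way. A fixed variable is $O(1)$ when it has all moments. Finally, $L^{1+}=\bigcup_{k>1}L^k$.

We use one fact about continuous BMO martingales \cite[Theorems 2.2--2.4 and 3.1]{Kaz94}. If $\|a\|_{BMO}\le C_0$, then $\mathcal E=\mathcal E(\int a^\circ\cdot dW)$ is a martingale, and
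\begin{equation}\label{bmo}
\E\big[e^{\vartheta\|a\|_2^2}+\mathcal E_T^{1+\vartheta}+\mathcal E_T^{-\vartheta}\big]\le C
\end{equation}
for some $\vartheta>0$ and $C$ depending only on $C_0$. In particular, $e^{\|a\|_1}$ has all moments.

The next two lemmas are standard in substance; see \cite{BC08,FT18} and \cite{ZS23,MY23}. They are proved in Appendix A.

\begin{lemma}\label{linear}
Let $a$ be real-valued and $a'$ be $\HH$-valued, with $\|a\|_{BMO}$, $\|a'\|_{BMO}$ and $\|\tilde a'_t\|_{L^2(\nu)}$ at most $C_0$. Suppose that $\mathcal D=|\xi|+\|R\|_1$ has all moments. Then
\[
-dV=\big(aV+\ip{a'}{Z}+R\big)dt-Z\,dM,\qquad V_T=\xi,
\]
has a unique solution for which $\|V\|_\infty+\|Z\|_2$ has all moments. For $k\ge2$,
\[
\big\|\,\|V\|_\infty+\|Z\|_2\big\|_{L^k}\le C\|\mathcal D\|_{L^{k'}},
\]
where $C$ and $k'$ depend only on $k,C_0,T$. If $|a|,|a'|\le C_0$, the estimate holds with $k'=k$ for every square-integrable solution and every $\mathcal D\in L^k$.
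\end{lemma}

Thus, for coefficients with bounds independent of $\eps$, the solution inherits the order $O(\sqrt\eps)$ or $o(\sqrt\eps)$ of the data.

\begin{lemma}\label{coupled}
There is $T_*\in(0,1]$, depending only on $L$ and $\nu(E)$, such that the following holds for $T\le T_*$. Under Assumption \ref{A1}, the first two equations of \eqref{state} have a unique solution with $\nm\Theta\in L^2$ for each admissible control.

Moreover, let $dX=F\,dt+a\,dM$ and $-dV=F'dt-Z\,dM$, with $\nm{(X,V,Z)}\in L^2$ and
\begin{gather*}
|V_T|\le L|X_T|+\chi_0,\qquad |F|,|F'|\le L(|X|+|V|+|Z|)+\chi_1,\\
|a^1|,|a^2|\le L(|X|+|V|)+\chi_2,\qquad |\tilde a(e)|\le L(|X|+|V|)+\chi_3(e),
\end{gather*}
where $\chi_0\ge0$ is a constant and $\chi_1,\chi_2,\chi_3\ge0$ are predictable. Then $\E\nm{(X,V,Z)}^k\le C_k\E\mathcal D^k$ for every $k>2$, where
\[
\mathcal D=|X_0|+\chi_0+\|\chi_1\|_1+\|\chi_2\|_2+\Big(\int_0^T\!\!\int_E\chi_3^2\,N(de,dt)\Big)^{1/2}.
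\]
\end{lemma}

\section{Main results}

Throughout this section, Assumptions \ref{A1}--\ref{A4} hold and $T\le T_*$.

\subsection{Spike variation}

Fix an admissible control $v$ and a time $\tau\in[0,T)$. For small $\eps$, put $I=1_{(\tau,\tau+\eps]}$ and
\[
u^\eps=v\ \text{ on }(\tau,\tau+\eps]\setminus\mathcal J,\qquad u^\eps=\bar u\ \text{ elsewhere.}
\]
This control is admissible and has the same jump coefficient as $\bar u$. We therefore {\it freeze the control in $f$ at $\bar u$} from now on. In the other coefficients $\mathcal J$ plays no role, since it has Lebesgue measure zero.

Let $(\bar\Xi,\bar\zeta)$ and $(\Xi^\eps,\zeta^\eps)$ be the two trajectories. Coefficients and their derivatives written without arguments are evaluated at $(t,\bar\Xi_t,\bar u_t)$. A hat denotes an exact increment:
\[
\hat\Xi=\Xi^\eps-\bar\Xi,\qquad\hat\zeta=\zeta^\eps-\bar\zeta,\qquad
\hat\psi=\psi(t,\Xi^\eps,u^\eps)-\psi .
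\]
Put $\delta\sigma=\Sigma(t,\bar x,\bar y,v)-\Sigma$, which has no jump component. We write $F\simeq F'$ if $\|F-F'\|_1=o(\sqrt\eps)$.

Lemma \ref{coupled} and Assumption \ref{A3} give $\nm{\bar\Xi}=O(1)$. Hence $\sup_t\E|\delta\sigma_t|^k<\infty$ for all $k$, and Jensen's inequality gives the first estimate in
\begin{equation}\label{small}
\|\delta\sigma I\|_2=O(\sqrt\eps),\qquad \|wI\|_2=o(1),\qquad \|wI\|_1\le\sqrt\eps\,\|wI\|_2=o(\sqrt\eps).
\end{equation}
The other two hold by dominated convergence for any fixed process $w$ with $\|w\|_2=O(1)$.

\begin{lemma}\label{stab}
We have $\nm{\hat\Xi}+\|\hat\zeta\|_\infty=O(\sqrt\eps)$. Moreover $\hat\psi\simeq D\psi\,\hat\Xi$ for $\psi=b,g,l$, and
\[
\hat\Sigma=\Sigma_x\hat x+\Sigma_y\hat y+\delta\sigma I+R_\Sigma,\qquad\|R_\Sigma\|_\sharp=O(\eps).
\]
\end{lemma}

\begin{proof}
Let $w=1+|\bar\Xi|+|\bar u|+|v|$. Apply Lemma \ref{coupled} to $\hat\Theta$, with $\chi_1=CwI$, $\chi_2=|\delta\sigma|I$ and $\chi_0=\chi_3=0$. By \eqref{small}, $\nm{\hat\Theta}=O(\sqrt\eps)$.

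Next, $\hat l=\ip{a'}{\hat\kappa}+R$, where
\[
a'=\int_0^1l_\kappa(t,\Theta^\eps,\bar\kappa+\vartheta\hat\kappa,u^\eps)d\vartheta,\qquad
|R|\le C(1+|\bar\kappa|)|\hat\Theta|+CwI .
\]
By Assumptions \ref{A2} and \ref{A3}, $a'$ satisfies the hypotheses of Lemma \ref{linear} uniformly in $\eps$. Also $|\hat\zeta_T|+\|R\|_1=O(\sqrt\eps)$. Hence $\|\hat\zeta\|_\infty+\|\hat\kappa\|_2=O(\sqrt\eps)$.

Finally, Taylor's formula gives, for $\psi=b,g,l$,
\begin{gather*}
|\hat\psi-D\psi\,\hat\Xi|\le C(w+|\hat\Xi|)I+C|\hat\Xi|^2+C(|\bar\kappa|^2+|\hat\kappa|^2)(\hat x^2+\hat y^2),\\
|R_\Sigma^\circ|\le C(|\hat x|+|\hat y|)I+C(\hat x^2+\hat y^2),\qquad|\tilde R_\Sigma(e)|\le C(\hat x^2+\hat y^2).
\end{gather*}
The remaining claims follow.
\end{proof}

\subsection{First-order decoupling}

The decoupling equations are
\begin{equation}\label{dec}
\left\{\begin{aligned}
-dm&=\big\{Dg\,\Lambda+m\,Db\,\Lambda+\ip nc\big\}dt-n\,dM,& m_T&=\phi_x(\bar x_T),\\
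-d\alpha&=\big\{Dl\,\Lambda+\alpha\,Db\,\Lambda+\ip\beta c\big\}dt-\beta\,dM,& \alpha_T&=\varphi_x(\bar x_T,\bar y_0),
\end{aligned}\right.
\end{equation}
where
\[
c=\Sigma_x+m\Sigma_y,\quad K=mc+n+n\diamond c,\quad K'=\alpha c+\beta+\beta\diamond c,\quad\Lambda=(1,m,K,K').
\]
The first equation does not involve $(\alpha,\beta)$, because $b$ and $g$ do not depend on $\kappa$. The following lemma is proved in Appendix B.

\begin{lemma}\label{exist1}
After decreasing $T_*$, still depending only on $L$ and $\nu(E)$, system \eqref{dec} has a solution such that $m$ and $\tilde n$ are bounded, $\|n\|_{BMO}<\infty$, and $\|\alpha\|_\infty+\|\beta\|_2=O(1)$.
\end{lemma}

In particular, $c^\circ$ and $\tilde c$ are bounded and $\nm\Lambda=O(1)$. Put $\Delta=(0,0,m\,\delta\sigma,\alpha\,\delta\sigma)$, so that $\|\Delta I\|_2=O(\sqrt\eps)$. Define the errors $\rho$, $S$ and $\check\psi$ by
\begin{equation}\label{errors}
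\hat\Xi=\Lambda\hat x+\Delta I+\rho,\qquad
\hat\Sigma=c\hat x+\delta\sigma I+S,\qquad
\hat\psi=(D\psi\,\Lambda)\hat x+\check\psi\quad(\psi=b,g,l).
\end{equation}

\begin{lemma}\label{key}
$\nm\rho+\|S\|_\sharp+\|\check b\|_1=o(\sqrt\eps)$. In particular, $\hat y_0=o(\sqrt\eps)$.
\end{lemma}

\begin{proof}
Put $\eta=\hat y-m\hat x$ and $\eta'=\hat\zeta-\alpha\hat x$, so that $\rho=(0,\eta,\rho_z,\rho_\kappa)$. By \eqref{small}, $\|D\psi\,\Delta I\|_1\le\|D\psi\,I\|_2\|\Delta I\|_2=o(\sqrt\eps)$. Lemma \ref{stab} therefore gives
\begin{equation}\label{check}
\check\psi\simeq D\psi\,\rho\quad(\psi=b,g,l),\qquad S=\Sigma_y\eta+R_\Sigma .
\end{equation}
In the same way, $\ip n{\delta\sigma}I\simeq0$ and $\ip\beta{\delta\sigma}I\simeq0$.

Apply \eqref{product} to $m\hat x$ and $\alpha\hat x$. By \eqref{dec}, the terms proportional to $\hat x$ cancel, leaving
\begin{align*}
-d\eta&=\big\{\check g+m\check b+\ip n{\delta\sigma I+S}\big\}dt-\gamma\,dM,& \gamma&=\rho_z-mS-n\diamond S,\\
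-d\eta'&=\big\{\check l+\alpha\check b+\ip\beta{\delta\sigma I+S}\big\}dt-\gamma'dM,& \gamma'&=\rho_\kappa-\alpha S-\beta\diamond S .
\end{align*}
By Lemma \ref{stab}, both pairs have the moments required in Lemma \ref{linear}.

By \eqref{check}, the first generator is $\simeq a\eta+\ip{a'}\gamma$, where
\[
a'=g_z+mb_z,\qquad a=g_y+mb_y+\ip{a'}{m\Sigma_y+n\diamond\Sigma_y}+\ip n{\Sigma_y}.
\]
Here $a'$ is bounded and $|a|\le C(1+|n|)$. Also $|\eta_T|\le C\hat x_T^2=O(\eps)$. Lemma \ref{linear} gives $\|\eta\|_\infty+\|\gamma\|_2=o(\sqrt\eps)$. It follows in turn that $\hat y_0=\eta_0$, $\|S\|_\sharp$, $\|\rho_z\|_2$ and $\|\check b\|_1$ are $o(\sqrt\eps)$.

Consequently
\[
\|\rho_\kappa-\gamma'\|_2\le C(\|\alpha\|_\infty+\|\beta\|_2)\|S\|_\sharp=o(\sqrt\eps).
\]
Since $\|Dl\|_2=O(1)$, the second generator is $\simeq\ip{l_\kappa}{\gamma'}$. Its terminal value is $\eta'_T=\varphi_y\hat y_0+O(\eps)=o(\sqrt\eps)$. Lemma \ref{linear} gives $\|\gamma'\|_2=o(\sqrt\eps)$, and so $\|\rho_\kappa\|_2=o(\sqrt\eps)$.
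\end{proof}

\subsection{Adjoint equations and optimality condition}

Let
\[
H(t,\Xi,u)=p_tb(t,\Theta,u)+\ip{q_t}{\Sigma(t,x,y,u)}+s_tg(t,\Theta,u)+r_tl(t,\Xi,u).
\]
The first-order adjoint equations are
\begin{equation}\label{adj1}
\left\{\begin{aligned}
dr&=H_\kappa\,dM,& r_0&=1,\\
ds&=H_y\,dt+H_z\,dM,& s_0&=\E[r_T\varphi_y],\\
-dp&=H_x\,dt-q\,dM,& p_T&=r_T\varphi_x+s_T\phi_x .
\end{aligned}\right.
\end{equation}
The second-order adjoint equation is
\begin{equation}\label{adj2}
\left\{\begin{aligned}
-dP&=\big\{D^2H[\Lambda,\Lambda]+P\,(2Db\,\Lambda+|c|^2)+\ip Q{2c+c\diamond c}\big\}dt-Q\,dM,\\
P_T&=r_T\varphi_{xx}+s_T\phi_{xx}.
\end{aligned}\right.
\end{equation}
Their solvability is also proved in Appendix B.

\begin{lemma}\label{exist2}
Equations \eqref{adj1} and \eqref{adj2} have solutions with
\[
G:=\|r\|_\infty+\|s\|_\infty+\|p\|_\infty+\|P\|_\infty+\|q\|_*+\|Q\|_*\in L^{1+}.
\]
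\end{lemma}

Write $\delta\psi=\psi(t,\bar\Xi+\Delta,v)-\psi$. The increment of the generalized Hamiltonian is
\begin{equation}\label{ham}
\begin{aligned}
\delta\mathcal H(t,v_t)&:=\delta H-DH\,\Delta+\tfrac12P|\delta\sigma|^2\\
&\phantom{:}=p\,\delta b+s\,\delta g+r\,\delta l+\tfrac12P|\delta\sigma|^2
+\sum_{i=1}^2\big[q^i-(pb_{z^i}+sg_{z^i}+rl_{z^i})m-rl_{\kappa^i}\alpha\big]\delta\sigma_i .
\end{aligned}
\end{equation}
It depends on $v$ only through $v_t$, and it vanishes when $v_t=\bar u_t$. By Assumptions \ref{A1} and \ref{A2}, $\|\delta\mathcal H\|_1\le G\cdot O(1)$, which is integrable.

\begin{proposition}\label{expansion}
For almost every $\tau$,
\[
J(u^\eps)-J(\bar u)=\int_\tau^{\tau+\eps}\E\,\delta\mathcal H(t,v_t)\,dt+o(\eps).
\]
\end{proposition}

\begin{proof}
The function $t\mapsto\E[|r_t||\bar\kappa_t|^2]$ is integrable, since $G\in L^{1+}$ and $\|\bar\kappa\|_2=O(1)$. Let $\tau$ be one of its Lebesgue points.

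{\it Step 1: an exact identity.} By \eqref{product} and \eqref{adj1}, the drift of $r\hat\zeta+s\hat y-p\hat x$ is $-(\hat H-DH\,\hat\Xi)$. Put $h=\hat\Xi-\Delta I=\Lambda\hat x+\rho$. Taylor's formula at $\bar\Xi+\Delta I$ gives
\begin{gather*}
\hat H-DH\,\hat\Xi=(\delta H-DH\,\Delta)I+\delta(DH)\,h\,I+\tfrac12A[h,h],\\
A=2\int_0^1(1-\vartheta)\,D^2H(t,\bar\Xi+\Delta I+\vartheta h,u^\eps)\,d\vartheta .
\end{gather*}
By \eqref{product}, \eqref{errors} and \eqref{adj2}, the drift of $P\hat x^2$ is $-\hat x^2D^2H[\Lambda,\Lambda]+P|\delta\sigma|^2I+2R_3$, where
\begin{align*}
2R_3={}&P\big\{2\hat x\check b+2\hat x\ip c{\delta\sigma I+S}+\ip{2\delta\sigma I+S}S\big\}\\
&+\ip Q{2\hat x(\delta\sigma I+S)+(2c\hat x+S)\diamond S}.
\end{align*}
Hence the process $V=r\hat\zeta+s\hat y-p\hat x-\frac12P\hat x^2$ has drift $-(\delta\mathcal H\,I+R_1+R_2+R_3)$, where
\[
R_1=\delta(DH)\,h\,I,\qquad R_2=\tfrac12\big(A[h,h]-\hat x^2D^2H[\Lambda,\Lambda]\big).
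\]
Its boundary values are $V_0=\hat\zeta_0+\E[r_T\varphi_y]\hat y_0$ and $V_T=r_T\varphi_y\hat y_0+R_0$, where
\[
R_0=r_T\big(\hat\varphi-\varphi_x\hat x_T-\varphi_y\hat y_0-\tfrac12\varphi_{xx}\hat x_T^2\big)
+s_T\big(\hat\phi-\phi_x\hat x_T-\tfrac12\phi_{xx}\hat x_T^2\big).
\]
The variable $\|V\|_\infty\le G\cdot O(1)$ is integrable, and the bounds in Step 2 show that the drift is integrable. So the local martingale part of $V$ is a martingale. As $\hat y_0$ is deterministic,
\begin{equation}\label{exact}
J(u^\eps)-J(\bar u)=\E\int_0^T\delta\mathcal H\,I\,dt+\E\Big[R_0+\int_0^T(R_1+R_2+R_3)\,dt\Big].
\end{equation}

{\it Step 2: the remainders.} Call $\xi^\eps$ {\it negligible} if $|\xi^\eps|\le G\cdot O(\eps)$ and $\xi^\eps/\eps\to0$ in probability. In that case $\xi^\eps/\eps$ is bounded in some $L^k$ with $k>1$, so $\E|\xi^\eps|=o(\eps)$.

The term $R_0$ is negligible by Taylor's formula, because $\hat y_0=o(\sqrt\eps)$ and $D^2\varphi,\phi_{xx}$ are bounded and continuous. By Lemma \ref{key} and \eqref{small},
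\[
\|R_3\|_1\le G\cdot o(\eps)+\|Q^\circ I\|_2\,\|\hat x\|_\infty\|\delta\sigma I\|_2 .
\]
This is negligible, since $\|Q^\circ I\|_2\le G$ and $\|Q^\circ I\|_2\to0$ a.s.

For $R_1$, Lemma \ref{key} and \eqref{small} give
\[
\|hI\|_2\le\|\hat x\|_\infty\|\Lambda I\|_2+\|\rho\|_2=o(\sqrt\eps).
\]
The coefficient $f$ does not contribute to $\delta(DH)$, so
\[
\|R_1\|_1\le CG\,\|(1+|\Delta|)I\|_2\|hI\|_2+C\sqrt\eps\,\|q^\circ I\|_2\nm{\hat\Xi}
+C\int_\tau^{\tau+\eps}|r||\bar\kappa||h|\,dt .
\]
The first two terms are negligible. By the choice of $\tau$, the last integral has expectation at most
\[
\Big(\int_\tau^{\tau+\eps}\E\big[|r_t||\bar\kappa_t|^2\big]dt\Big)^{1/2}
\Big(\E\big[G\|hI\|_2^2\big]\Big)^{1/2}=O(\sqrt\eps)\,o(\sqrt\eps)=o(\eps).
\]

For $R_2$, Assumptions \ref{A1} and \ref{A2} give, for every direction $h'$,
\begin{equation}\label{hess}
|A[h',h']|\le CG|h'|^2+C\Big(G\big(|\bar\kappa|+|\hat\kappa|+|\Delta|I\big)^2+|q^\circ|+\int_E|\tilde q|\,d\nu\Big)\big(|h'_x|^2+|h'_y|^2\big).
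\end{equation}
By polarization and the Cauchy--Schwarz inequality, $\|A[h',h'']\|_1\le G\cdot O(1)\,\nm{h'}\nm{h''}$. The same bound holds for $D^2H$. Now
\[
2R_2=A[\rho,2\Lambda\hat x+\rho]+\hat x^2\,(A-D^2H)[\Lambda,\Lambda].
\]
By Lemma \ref{key}, the first term has $\|\cdot\|_1$-norm at most $G\cdot o(\eps)$. That of the second is negligible provided $\|(A-D^2H)[\Lambda,\Lambda]\|_1\to0$ in probability.

It suffices to check this along sequences with $\sum_j\sqrt{\eps_j}<\infty$. Along such a sequence, $\sum_j(|\hat\Xi|+|\Delta|I)$ belongs to $L^2(dt)$ a.s. Thus, a.s.\ and for almost every $t$, we have $h\to0$, and eventually $I=0$ and $u^\eps=\bar u$. By continuity, $A[\Lambda,\Lambda]\to D^2H[\Lambda,\Lambda]$, and \eqref{hess} gives an integrable majorant. Dominated convergence applies path by path.

All four remainders in \eqref{exact} therefore contribute $o(\eps)$.
\end{proof}

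\begin{theorem}[Lin and Shi]\label{main}
Let Assumptions \ref{A1}--\ref{A4} hold, let $T\le T_*$, and let $\bar u$ be optimal for \eqref{state}. Then \eqref{dec}, \eqref{adj1} and \eqref{adj2} have solutions as in Lemmas \ref{exist1} and \ref{exist2}. For any such solutions and any admissible $v$, in particular for any constant $v\in U$,
\begin{equation}\label{smp}
\E\big[\delta\mathcal H(t,v_t)\,\big|\,\mathcal F^Y_t\big]\ge0,\qquad\text{a.e. }t\in[0,T],\quad\mathbb P\text{-a.s.}
\end{equation}
\end{theorem}

\begin{proof}
Optimality, Proposition \ref{expansion} and Lebesgue differentiation give $\E\,\delta\mathcal H(t,v_t)\ge0$ for almost every $t$, for each admissible $v$. Let $\Gamma$ be an $\mathbb F^Y$-optional version of the left side of \eqref{smp}. The control equal to $v$ on $\{\Gamma<0\}$ and to $\bar u$ elsewhere is admissible. Applying the inequality to it gives $\E[\Gamma_t1_{\{\Gamma_t<0\}}]\ge0$ for almost every $t$. This is \eqref{smp}.
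\end{proof}

\begin{remark}\label{misprints}
The second line of \eqref{ham} is the integrand in the variational inequality of \cite{LS25}. The Hamiltonian displayed after that inequality has two misprints: the sign of $rl_{z^i}$, and the shift of $\kappa^i$, which should be $\alpha\,\delta\sigma_i$. We have also put an expectation in $s_0$, as adaptedness requires, and restored the factor $1/\theta$ in the $\lambda$-term of \eqref{risk}.
\end{remark}

\begin{remark}
The restriction $T\le T_*$ is used only in Lemma \ref{coupled} and to obtain $(m,n)$. The proof works on any horizon where those two conclusions hold. Assumption \ref{A4} is used only to obtain an admissible spike that leaves $f$ unchanged.
\end{remark}

\section{Two examples on the standing assumptions}

In \cite{LS25}, the conditions corresponding to our Assumptions \ref{A3}(i) and \ref{A4} are imposed in the text and are not repeated in the statement of the theorem. Without either one, the conclusion can fail.

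In both examples we minimize $J'$, with $l$ given by \eqref{risk}. We take $U=\{0,1\}$, $b=g=\phi=b_2=\sigma_2=0$, $\nu_2=0$ and $Y=W^2$. Put $a=\int_0^Tu_t\,dt$.

\begin{example}[Unbounded cost]
Let $dx=ux\,dW^1$, $x_0=1$, $\varphi=x^2$ and $\tilde l=-(2\theta+2)u$. Given $Y$, the variable $\ln x_T$ is Gaussian with variance $a$. Hence $J'(u)=\infty$ unless $a=0$ a.s., and $\bar u=0$ is optimal. Here $r=1$, $\alpha=p=P=2$ and $\bar\kappa=q=0$. Thus
\[
\delta\mathcal H(t,1)=1+2\theta-(2\theta+2)=-1 .
\]
\end{example}

\begin{example}[Unobserved controlled jumps]
Let $T\le\frac12$, $\nu_1(E_1)=1$, $dx=u\,\tilde N(E_1,dt)$, $x_0=0$, $\varphi=x^2/(1+x^2)$ and $\tilde l=-u/10$. Given $Y$, the variable $x_T+a$ is Poisson with mean $a\le\frac12$. Therefore
\[
\E[\varphi(x_T)\,|\,Y]\ge ae^{-a}\varphi(1-a)\ge\tfrac15e^{-1/2}a\ge a/10 .
\]
By Jensen's inequality $J'(u)\ge1=J'(0)$, so $\bar u=0$ is optimal. Yet $\delta\mathcal H(t,1)=-1/10$. For forward systems, the extra term that arises when a spike changes the jumps is identified in \cite{MMT26}.
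\end{example}

\section{Concluding remarks}

The adjoint equations cancel the linear terms in the cost increment exactly. What remains is quadratic in an increment of size $\sqrt\eps$, so that increment need only be known up to $o(\sqrt\eps)$. Lemma \ref{key} gives this precision in terms of $\hat x$ itself. This is why, under the standing conditions of \cite{LS25}, no variational equation is needed.

\appendix
\section*{Appendix A: Proofs of Lemmas \ref{linear} and \ref{coupled}}

\begin{proof}[Proof of Lemma \ref{linear}]
Multiplication by $\exp\int_0^ta$ reduces the equation to the case $a=0$. By \eqref{bmo}, this factor and its inverse have all moments, uniformly in time. They are bounded if $a$ is bounded.

Suppose first that $a'$ is bounded. On an interval $[t,t+\delta]$, solve the equation with generator $\ip{a'}{Z'}+R$ by martingale representation, for a given $Z'$. For $k\ge2$, the Doob and Burkholder inequalities give, with path norms taken on that interval,
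\[
\big\|\,\|V\|_\infty+\|Z\|_2\big\|_{L^k}\le C_k\big\|\,|V_{t+\delta}|+\|R\|_1+\sqrt\delta\,\|Z'\|_2\big\|_{L^k}.
\]
For small $\delta$, the map $Z'\mapsto Z$ is a contraction. Finitely many steps give existence, uniqueness and the estimate in each $L^k$. By uniqueness in $L^2$, the estimate applies to any square-integrable solution.

In general, let $d\mathbb Q=\mathcal E(\int (a')^\circ\cdot dW)_T\,d\mathbb P$. Under $\mathbb Q$, the process $W-\int(a')^\circ dt$ is a Brownian motion and $N$ keeps its compensator. This pair has the martingale representation property \cite[III.5.24]{JS03}. The equation now has the bounded coefficient $(0,\tilde a')$, so the first case applies. By \eqref{bmo} and H\"older's inequality, each moment under either measure is controlled by a higher moment under the other.
\end{proof}

\begin{proof}[Proof of Lemma \ref{coupled}]
Put $A_t=\sup_{[t,T]}|X|$ and $B_t=\sup_{[t,T]}|V|+(\int_t^T|Z|^2)^{1/2}$. The backward equation can be written as a linear one with bounded coefficients and $|R|\le L|X|+\chi_1$. Apply Lemma \ref{linear} to it on $[t,T]$, after multiplying by the indicator of an event in $\mathcal F_t$. Apply Doob's inequality to the forward equation. For $T\le1$ we obtain
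\[
\E_tB_t^2\le C\,\E_t[A_t^2+\mathcal D^2],\qquad
\E_tA_t^2\le C\big(|X_t|^2+T\,\E_t[A_t^2+B_t^2]+\E_t\mathcal D^2\big),
\]
where $C$ depends only on $L$ and $\nu(E)$. Applied to differences, these inequalities show that solving the forward equation and then the backward equation is a contraction for small $T$. This gives existence and uniqueness. For small $T$ they also give
\[
|V_t|\le C(|X_t|+\mathcal D^*),\qquad\mathcal D^*=\sup_t(\E_t\mathcal D^2)^{1/2}.
\]

We pass to higher moments on the same horizon, following the idea of \cite{MY23}. Let $k>2$ and $\mathcal D\in L^k$. By Doob's inequality, $\E(\mathcal D^*)^k\le C_k\E\mathcal D^k$. Let $\tau_j$ be the first time that $|X|>j$, and put $\Psi(t)=\E\sup_{[0,t\wedge\tau_j]}|X|^k$. This is finite, because the jump of $X$ at $\tau_j$ is at most $C(j+\mathcal D^*)$.

Apply Lemma \ref{linear} on $[0,t\wedge\tau_j]$, with terminal value $V_{t\wedge\tau_j}$. It bounds the $k$th moments of $\|V\|_\infty$ and $\|Z\|_2$ on that interval by $C_k(\Psi(t)+\E\mathcal D^k)$. The forward equation on $[t,t+\delta]$, with $\delta\le1$, then gives
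\[
\Psi(t+\delta)\le C_k\big(\Psi(t)+\delta\,\Psi(t+\delta)+\E\mathcal D^k\big).
\]
Here the Burkholder--Davis--Gundy inequality handles the Brownian integral and the part of $\tilde a$ bounded by $\chi_3$. The rest of $\tilde a$ is handled by Kunita's inequality, which for finite $\nu$ reads $\E\sup|\iint\Phi\,d\tilde N|^k\le C_k\E\iint|\Phi|^kd\nu\,dt$.

Choose $\delta$ with $C_k\delta\le\frac12$, iterate, and let $j\to\infty$. This bounds $\E\|X\|_\infty^k$, and Lemma \ref{linear} then bounds $(V,Z)$.
\end{proof}

\section*{Appendix B: Proofs of Lemmas \ref{exist1} and \ref{exist2}}

\begin{proof}[Proof of Lemma \ref{exist1}]
We use a contraction of the kind introduced by Tevzadze \cite{Tev08}, in the norm whose square is $\sup_t\|m_t^2+\E_t\int_t^T|n|^2\|_{L^\infty}$. On the ball of radius $2L$, the first generator $F$ in \eqref{dec} satisfies
\[
|F(m,n)|\le C(1+|n|),\qquad|F(m,n)-F(m',n')|\le C\big(|n-n'|+(1+|n|)|m-m'|\big),
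\]
where $C$ depends only on $L$ and $\nu(E)$. The solution $(m^*,n^*)$ with the given generator $F(m,n)$ satisfies
\[
|m_t^*|^2+\E_t\int_t^T|n^*|^2=\E_t\Big(\phi_x+\int_t^TF\Big)^2\le2L^2+2T\|F\|_{BMO}^2 .
\]
The same bound without $2L^2$ holds for differences. For small $T$, the map therefore preserves the ball and is a contraction. At its fixed point, $\tilde n$ is bounded because it gives the jumps of $m$.

The equation for $(\alpha,\beta)$ is covered by Lemma \ref{linear}, with
\[
a=Db\,\Lambda+\ip{l_\kappa}c,\qquad a'=c+l_\kappa+l_\kappa\diamond c,\qquad R=l_x+l_ym+\ip{l_z}K.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{exist2}]
The process $r$ is the product of $\mathcal E(\int l_\kappa^\circ\cdot dW)$ and a jump exponential bounded by $\exp C(1+N(E\times[0,T]))$. By \eqref{bmo}, $\|r\|_\infty\in L^{1+}$.

For a process $s$ to be determined, set
\[
p=r\alpha+sm,\qquad q=r\beta+sn+\alpha H_\kappa+\beta\diamond H_\kappa+mH_z+n\diamond H_z,
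\]
where $H_\kappa=rl_\kappa$ and $H_z=r(l_z+\alpha b_z)+s(g_z+mb_z)$. The equation for $s$ becomes
\[
ds=(as+R)dt+(a's+R')dM,
\]
with $|a|\le C(1+|n|)$, $|a'|\le C$ and $\|R\|_1+\|R'\|_2\in L^{1+}$. Remove $a$ by an exponential factor. For $1<k\le2$ we have $\E\sup|\int Z\,dM|^k\le C\,\E\|Z\|_2^k$, so Picard iteration on short intervals gives $\|s\|_\infty\in L^{1+}$. Hence $\|p\|_\infty+\|q\|_2\in L^{1+}$.

By \eqref{product} and \eqref{dec}, $p$ has the required terminal value, integrand $q$, and drift
\[
-H_x+\ip{q-r\beta-sn}c-\ip{H_z}{K-n}-\ip{H_\kappa}{K'-\beta}.
\]
The last three terms cancel by the definitions of $q$, $K$ and $K'$. This solves \eqref{adj1}.

Equation \eqref{adj2} is linear, and $|P_T|+\|D^2H[\Lambda,\Lambda]\|_1\in L^{1+}$. The coefficient of $P$ is bounded by $C(1+|n|)$ and is removed by an exponential factor. The coefficient $a'=2c+c\diamond c$ of $Q$ is bounded pointwise in $e$. For $1<k\le2$, on an interval of length $\delta\le1$,
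\[
\E\Big(\iint|\tilde Q|\,d\nu\,dt\Big)^k\le C\delta^{k-1}\,\E\iint|\tilde Q|^kdN
\le C\delta^{k-1}\,\E\Big(\iint\tilde Q^2dN\Big)^{k/2}.
\]
Together with the Burkholder--Davis--Gundy inequality, this gives
\[
\Big\|\int\ip{a'}Q\,dt\Big\|_{L^k}\le C\delta^{1-1/k}\Big\|\int Q\,dM\Big\|_{L^k},\qquad
\big\|\,\|Q\|_*\big\|_{L^k}\le C\Big\|\int Q\,dM\Big\|_{L^k}.
\]
The contraction in the proof of Lemma \ref{linear} therefore works in the norm $\|\int Q\,dM\|_{L^k}$, with $k$ close to $1$. It yields $\|P\|_\infty+\|Q\|_*\in L^{1+}$.
\end{proof}

\end{document}
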